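\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cl}{c_{\mathrm{LSI}}}
\newcommand{\Og}{\mathcal{O}_{\nabla f}}
\newcommand{\Os}{\mathcal{O}_{\tilde\nabla f}}

\title{Stochastic Sampling for Non-Logconcave Distributions:\\ A Short Proof Using Exponential Step Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

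\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the three sampling theorems of Ozgul, Li, Mahdavi, and Wang for distributions $\pi\propto e^{-\beta f}$, where $f$ is a dissipative average of smooth functions. The proof uses a classical Markov chain. Each step draws a Gaussian direction, biases its sign with one stochastic gradient, and moves along it for an exponentially distributed time. For this choice of time, invariance of $\pi$ reduces to the fundamental theorem of calculus, and one Gaussian integral controls the truncation error. We need no quantum walk, annealing schedule, or conductance bound. We also avoid the proximal solver, rejection loop, and Bernoulli factory used by recent classical samplers. The query bounds are polylogarithmic in the precision and hold for batches of size one.
\end{abstract}

\section{Introduction}

Drawing samples from a Gibbs distribution $\pi\propto e^{-\beta f}$ is a basic task in statistical physics and Bayesian inference. When $f$ is an average over a large data set, one would like each step of the sampler to read only a few data points. The unadjusted Langevin algorithm (ULA) allows this, but it is biased. Its Metropolis-adjusted version (MALA) is unbiased, but it evaluates the whole sum.

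Ozgul, Li, Mahdavi, and Wang~\cite{OLMW} gave quantum sampling algorithms for nonconvex $f$ in three oracle models. They construct an annealing schedule and bound the phase gap of a quantum MALA walk through its conductance. They then compare this walk with one for ULA, and use a concentration inequality to pass to random batches.

In this paper we reach their conclusions from one identity. Put $V=\beta f$. For all $y,v\in\R^d$,
\begin{equation}\label{eq:key}
 e^{-\tau}\,\pi(y-\tau v)\,\bigl(1-\langle\nabla V(y-\tau v),v\rangle\bigr)
 =-\frac{\mathrm d}{\mathrm d\tau}\Bigl[e^{-\tau}\pi(y-\tau v)\Bigr].
\end{equation}
The integral over $\tau\ge0$ is $\pi(y)$. Thus $\pi$ is preserved by the move $x\mapsto x+\tau v$ if $\tau$ is exponential and the direction $v$ is given weight $1-\langle\nabla V(x),v\rangle$. This weight is affine in the gradient, so an unbiased estimate of the gradient does equally well. The weight can be negative, so we clip it and show that little is lost. After clipping, a constant fraction of the step is pure Gaussian noise, which contracts relative entropy.

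\paragraph{Problem formulation}
Let $f=\frac1N\sum_{k=1}^N f_k$ on $\R^d$, let $\beta>0$, and let $0<\epsilon<1$. The goal is to output a point whose law $\mu$ satisfies $\|\mu-\pi\|_{\mathrm{TV}}\le\epsilon$. We call such a point an \emph{$\epsilon$-sample}. The hypotheses are those of~\cite{OLMW}.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_k$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Dissipativeness]\label{as:diss}
For some $m>0$ and $b\ge0$, we have $\langle\nabla f(x),x\rangle\ge m\|x\|^2-b$ for all $x$.
\end{assumption}

Letting $\|x\|\to\infty$ shows that $m\le L$. We write $G=\max_k\|\nabla f_k(0)\|$. As in~\cite{OLMW}, the numbers $L,m,b,G$ are treated as constants, and $\tilde O$ hides polylogarithmic factors in the other parameters. These include the following two.

\begin{definition}[Cheeger constant]
A number $\rho>0$ is a Cheeger constant of a probability measure $\nu$ if every measurable set $A$, with $h$-neighborhood $A_h$, satisfies
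\[
 \liminf_{h\downarrow0}\frac{\nu(A_h)-\nu(A)}{h}\ge\rho\min\{\nu(A),1-\nu(A)\}.
\]
\end{definition}

\begin{definition}[Log-Sobolev constant]
A number $\cl>0$ is a log-Sobolev constant of $\pi$ if every positive $C^1$ function $q$ with $\int q\dd\pi=1$ satisfies
\begin{equation}\label{eq:lsi}
 \int q\log q\dd\pi\le\frac1{2\cl}\int\frac{\|\nabla q\|^2}{q}\dd\pi .
\end{equation}
\end{definition}

\paragraph{Oracle model}
The oracles $\mathcal O_f$, $\Og$, and $\Os$ map $|x\rangle|0\rangle$ to $|x\rangle|z\rangle$. Here $z$ is, respectively, $f(x)$, $\nabla f(x)$, or $\frac1B\sum_{k\in S}\nabla f_k(x)$ for a fresh uniformly random batch $S$ of size $B$. Querying a basis state and measuring the answer simulates a classical query. Hence every classical randomized algorithm is a quantum algorithm with the same query count. As in~\cite{OLMW}, we work in continuous space, and the algorithm knows the parameters above.

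\paragraph{Main contributions}
In the following statements, $f$ satisfies Assumptions~\ref{as:smooth} and~\ref{as:diss}, $\beta>0$ is arbitrary, and $\cl$ is a log-Sobolev constant of $\pi$. The first result is proved in Section~\ref{sec:full}.

\begin{theorem}[Full gradient]\label{thm:full}
A classical algorithm outputs an $\epsilon$-sample using $\tilde O(\beta d\,\cl^{-1})$ queries to $\Og$.
\end{theorem}

The second is proved in Section~\ref{sec:stoch}.

\begin{theorem}[Stochastic gradient]\label{thm:stoch}
For every batch size $B\ge1$, a classical algorithm outputs an $\epsilon$-sample using $\tilde O\bigl((\beta d+\beta^2)\cl^{-1}\bigr)$ queries to $\Os$.
\end{theorem}

Both query counts hold on every run. The sampling theorems of~\cite{OLMW} follow in Section~\ref{sec:quantum}.

\begin{corollary}[Theorems 5--7 of~\cite{OLMW}]\label{cor:main}
Let $\rho=O(1)$ be a Cheeger constant of $\pi$, or of $\pi$ conditioned on a ball of mass at least $1/2$. There are quantum algorithms that output an $\epsilon$-sample using
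\begin{enumerate}
\item $\tilde O(\beta d\rho^{-1}\cl^{-1})$ queries to $\Og$ and $\mathcal O_f$;
\item $\tilde O(\beta d^{3/2}\epsilon^{-1}\rho^{-1}\cl^{-1})$ queries to $\Og$;
\item $\tilde O(\beta^2d^{3/2}\epsilon^{-2}\rho^{-2}\cl^{-1})$ queries to $\Os$, with batches of size $O(d)$.
\end{enumerate}
\end{corollary}

\begin{remark}
The normalization $\rho=O(1)$ excludes no distribution, because $\min\{\rho,1\}$ is a Cheeger constant whenever $\rho$ is. For bounded $\beta$ it holds automatically, by Lemma~\ref{lem:constants}. It is not written in~\cite{OLMW}, but all three bounds are false if $\rho$ is unrestricted and $\beta\to\infty$; see Remark~\ref{rem:rho}.
\end{remark}

Our subject is these sampling theorems. We do not prepare a coherent state for $\pi$, and we do not treat the partition function estimate that \cite{OLMW} derives as a byproduct.

\paragraph{Related work}
The closest earlier route to Corollary~\ref{cor:main} is that of Chen, Chewi, Daskalakis, and Rakhlin~\cite{CCDRa,CCDRb}. They already obtain polylogarithmic dependence on $1/\epsilon$ with exact or light-tailed stochastic gradients, and their dependence on $d$ is better than ours (Table~\ref{tab}). Our contribution is therefore the simpler proof.

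Their method runs the proximal sampler~\cite{LST,CCSW}, each step of which is itself a sampling problem. To solve that problem they compute an approximate proximal point and run a rejection loop around it. The acceptance coin comes from a Poisson Bernoulli factory, applied to clipped estimates of a path integral. Identity~\eqref{eq:key} removes this inner problem. The two ingredients that we share with their route are clipping and the contraction of entropy under Gaussian noise (Lemma~\ref{lem:heat}). The latter is the forward half of the analysis of Chen, Chewi, Salim, and Wibisono~\cite{CCSW}; see also~\cite[Theorem~1.6]{KO}. We include its proof.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Query complexity & Oracle\\
\hline
Quantum MALA~\cite{OLMW} & $\tilde O(\beta d\rho^{-1}\cl^{-1})$ & Full gradient and evaluation\\
Quantum ULA~\cite{OLMW} & $\tilde O(\beta d^{3/2}\epsilon^{-1}\rho^{-1}\cl^{-1})$ & Full gradient\\
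Stochastic quantum ULA~\cite{OLMW} & $\tilde O(\beta^2d^{3/2}\epsilon^{-2}\rho^{-2}\cl^{-1})$ & Batches of size $O(d)$\\
Proximal sampler~\cite{CCDRb} & $\tilde O((\beta d^{1/2}+\sigma^2)\cl^{-1})$ & $\nabla V$ with noise of scale $\sigma$\\
\hline
Theorem~\ref{thm:full} & $\tilde O(\beta d\,\cl^{-1})$ & Full gradient\\
Theorem~\ref{thm:stoch} & $\tilde O((\beta d+\beta^2)\cl^{-1})$ & Batches of any size\\
\hline
\end{tabular}
\caption{Query bounds for an $\epsilon$-sample. In the fourth row the noise is uniformly subexponential. Under our assumptions the batch noise may grow with $\|x\|$.\label{tab}}
\end{table}

Letting the gradient choose the sign of a symmetric increment is the idea of the Barker proposal of Livingstone and Zanella~\cite{LZ}. An unadjusted version, with a bias bound of first order in the step size, is studied in~\cite{ILNVZ}. Sign-based schemes with stochastic gradients appear in~\cite{MZ,MHD}. Random flight times and exactness under subsampling are familiar from the zig-zag process~\cite{BFR}. Identity~\eqref{eq:key} is integration by parts for the exponential law. We do not know of an earlier use of it to remove the bias of a sign-based scheme.

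\section{Preliminaries}

\paragraph{Notation}
We write $V=\beta f$, $K=\beta L$, and $c=\cl$. For a random batch $S$, let $g=\frac\beta B\sum_{k\in S}\nabla f_k$. With the full gradient oracle, let $g=\nabla V$. In both cases every realization of $g$ is $K$-Lipschitz, and $\E g=\nabla V$. We identify measures with their densities, write $\phi_t$ for the density of $\mathcal N(0,tI)$, and write $\mu P$ for the image of $\mu$ under a Markov kernel $P$. Finally, $\clip(w)$ is the point of $[-\frac12,\frac12]$ nearest to $w$.

\subsection{Relative Entropy}
We use the following textbook facts about $\KL(\mu\|\nu)=\int\log(\mu/\nu)\dd\mu$. It is jointly convex and lower semicontinuous. It satisfies the data processing inequality $\KL(\mu P\|\nu P)\le\KL(\mu\|\nu)$ and Pinsker's inequality $2\|\mu-\nu\|_{\mathrm{TV}}^2\le\KL(\mu\|\nu)$. The Gaussian $\mathcal N(x,tI)$ has log-Sobolev constant $1/t$~\cite{Gross}. Linearizing~\eqref{eq:lsi} gives the Poincar\'e inequality $\operatorname{Var}_\pi u\le c^{-1}\E_\pi\|\nabla u\|^2$.

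\subsection{Technical Lemmas}
The next two lemmas are known. Their proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:heat}
For every probability measure $\mu$ and every $t>0$,
\[
 \KL(\mu*\phi_t\,\|\,\pi*\phi_t)\le\frac{\KL(\mu\|\pi)}{1+ct}.
\]
\end{lemma}

\begin{lemma}\label{lem:constants}
We have $c\le3K$. Every Cheeger constant of $\pi$, or of $\pi$ conditioned on a ball of mass at least $1/2$, is at most $2\sqrt K$.
\end{lemma}

\section{Exponential Step Lengths for Non-Logconcave Distributions}

Fix $\ell\ge2$, which will be logarithmic in the parameters, and put $D=d+\ell+1$. Clipping is harmless only where the gradient is moderate, so elsewhere the chain also takes a step downhill. This step is specified by a number $\Lambda\ge\sqrt{Kd}$ and continuous maps $s:\R^d\to[1,\infty)$ and $T:\R^d\to\R^d$ such that
\begin{enumerate}
\item[(a)] $\|g(y)\|\le\Lambda s(y)$ for every $y$ and every batch;
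\item[(b)] $\|T(y)-T(z)\|\ge\frac12\|y-z\|$ for all $y,z$;
\item[(c)] $V(y)-V(T(y))\ge D\,s(y)^2$ whenever $s(y)>1$.
\end{enumerate}
In Section~\ref{sec:alg} we take $T$ to be a gradient step or the map $y\mapsto y/2$. The step size and the number of steps are
\begin{equation}\label{eq:params}
 \eta=\frac1{10\ell^2\Lambda^2},\qquad n=\Bigl\lceil\frac{16\ell}{c\eta}\Bigr\rceil .
\end{equation}
Lemma~\ref{lem:constants} gives $c\eta\le1$, so $n=O(\ell^3\Lambda^2/c)$.

\begin{algorithm}[h]
\caption{Sampling with exponential step lengths}\label{alg}
\begin{algorithmic}[1]
\State Draw $x\sim\mu_0=\mathcal N(0,K^{-1}I)$.
\For{$j=1,\dots,n$}
\State Draw independently a batch, $v\sim\phi_\eta$, and $\tau$ with density $e^{-\tau}/(1-e^{-\ell})$ on $[0,\ell]$.
\State With probability $\frac12\bigl(1+\clip\langle g(x),v\rangle\bigr)$, replace $v$ by $-v$.
\State Set $x\gets x+\tau v$.
\State If $s(x)>1$, set $x\gets T(x)$.
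\EndFor
\State Return $x$.
\end{algorithmic}
\end{algorithm}

Let $P$ be the Markov kernel of lines 3--5, and let $Q$ be that of lines 3--6. Since $\phi_\eta$ is even and $\clip$ is odd, the direction after line 4 has density
\begin{equation}\label{eq:tilt}
 \phi_\eta(v)\bigl(1-\clip\langle g(x),v\rangle\bigr),
\end{equation}
given $x$, $\tau$, and the batch. We first show that $\pi$ is almost invariant.

\begin{lemma}\label{lem:inv}
We have $\pi Q\le(1+10e^{-\ell})\pi$.
\end{lemma}

\begin{proof}
Fix $y$. Let $g,v,\tau$ be independent as in line 3, and put $x=y-\tau v$ and $w=\langle g(x),v\rangle$. By~\eqref{eq:tilt} and the inequality $w-\clip(w)\le(w-\frac12)_+\le e^{\ell(2w-1)}$,
\begin{equation}\label{eq:split}
 (\pi P)(y)=\E\bigl[\pi(x)(1-\clip(w))\bigr]
 \le\E\bigl[\pi(x)(1-w)\bigr]+e^{-\ell}\,\E\bigl[\pi(x)e^{2\ell w}\bigr].
\end{equation}
In the first term, average over the batch and then integrate~\eqref{eq:key} over $[0,\ell]$:
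\[
 \E\bigl[\pi(x)(1-w)\bigr]=\frac{\pi(y)-e^{-\ell}\,\E\,\pi(y-\ell v)}{1-e^{-\ell}}\le(1+2e^{-\ell})\pi(y).
\]
For the second term, smoothness and $\tau\le\ell$ give
\[
 V(y)-V(x)\le\tau\langle\nabla V(y),v\rangle+\tfrac12K\ell^2\|v\|^2,
 \qquad w\le\langle g(y),v\rangle+K\ell\|v\|^2 .
\]
Put $a=\tau\nabla V(y)+2\ell g(y)$ and $\theta=5K\ell^2\eta$. Then $a$ is independent of $v$, and $\|a\|\le3\ell\Lambda s(y)$ by (a). Also $\theta\le1/(2d)$ by~\eqref{eq:params}. Integrating over $v$ gives
\[
 \frac{\E_v[\pi(x)e^{2\ell w}]}{\pi(y)}
 \le\E_v\,e^{\langle a,v\rangle+\frac52K\ell^2\|v\|^2}
 =(1-\theta)^{-d/2}\exp\Bigl(\frac{\eta\|a\|^2}{2(1-\theta)}\Bigr)
 \le\sqrt2\,e^{s(y)^2}.
\]
Since $s\ge1$, inequality~\eqref{eq:split} now yields
\begin{equation}\label{eq:pointwise}
 (\pi P)(y)\le\bigl(1+3e^{s(y)^2-\ell}\bigr)\pi(y).
\end{equation}

It remains to apply line 6. Points with $s(y)=1$ stay in place, and by~\eqref{eq:pointwise} they contribute at most $(1+9e^{-\ell})\pi$ to $\pi Q$. If $s(y)>1$, then \eqref{eq:pointwise}, $\ell\ge2$, and (c) give
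\[
 (\pi P)(y)\le e^{s(y)^2}\pi(y)\le e^{-d-\ell}\pi(T(y)).
\]
By (b), taking preimages under $T$ multiplies volume by at most $2^d$. These points therefore contribute at most $2^de^{-d-\ell}\pi\le e^{-\ell}\pi$.
\end{proof}

The Gaussian part of each step now gives convergence.

\begin{lemma}\label{lem:conv}
The law $\mu_n$ of the output of Algorithm~\ref{alg} satisfies
\[
 \KL(\mu_n\|\pi)\le e^{-\ell}\Bigl(\frac{\beta^2G^2+4Kd}{c}+10n\Bigr).
\]
\end{lemma}

\begin{proof}
The density~\eqref{eq:tilt} is at least $\frac12\phi_\eta$. Hence there is a Markov kernel $P'$ such that, for all $\mu$,
\[
 \mu P=\tfrac12\,\E_\tau[\mu*\phi_{\tau^2\eta}]+\tfrac12\,\mu P' .
\]
Since $\Pr(\tau\ge1)\ge\frac14$, the components with $\tau\ge1$ have total weight at least $\frac18$. Apply Lemma~\ref{lem:heat} to these, and data processing to the other components and to line 6. Joint convexity and $c\eta\le1$ give
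\[
 \KL(\mu Q\|\pi Q)\le\KL(\mu P\|\pi P)
 \le\Bigl(\frac78+\frac1{8(1+c\eta)}\Bigr)\KL(\mu\|\pi)\le e^{-c\eta/16}\,\KL(\mu\|\pi).
\]
By Lemma~\ref{lem:inv},
\[
 \KL(\mu Q\|\pi)=\KL(\mu Q\|\pi Q)+\E_{\mu Q}\log\frac{\pi Q}{\pi}
 \le e^{-c\eta/16}\,\KL(\mu\|\pi)+10e^{-\ell}.
\]
Iterating $n$ times gives $\KL(\mu_n\|\pi)\le e^{-\ell}(\KL(\mu_0\|\pi)+10n)$. Finally, \eqref{eq:lsi} with $q=\mu_0/\pi$ gives
\[
 \KL(\mu_0\|\pi)\le\frac{\E_{\mu_0}\|\nabla V(x)-Kx\|^2}{2c}
 \le\frac{\E_{\mu_0}(\beta G+2K\|x\|)^2}{2c}\le\frac{\beta^2G^2+4Kd}{c}.\qedhere
\]
\end{proof}

\section{Algorithms for Sampling}\label{sec:alg}

Put $M=1+(\beta d+\beta^2)/c$. Both choices below have $\Lambda^2=O(\ell(\beta d+\beta^2))$, so Lemma~\ref{lem:conv} gives $\KL(\mu_n\|\pi)=O(M\ell^4e^{-\ell})$. Take $\ell=C\log(2M/\epsilon)$, with $C$ sufficiently large in terms of $L,m,b,G$. The relative entropy is then at most $2\epsilon^2$, and the output is an $\epsilon$-sample by Pinsker's inequality. We only have to choose $\Lambda,s,T$ and count queries.

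\subsection{Full Gradient}\label{sec:full}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Take
\[
 \Lambda^2=3KD,\qquad s(y)=\max\Bigl\{1,\frac{\|\nabla V(y)\|}{\Lambda}\Bigr\},\qquad T(y)=y-\frac{\nabla V(y)}{2K}.
\]
Then $\Lambda^2\ge Kd$, and (a) holds by definition. Condition (b) holds because $\nabla V$ is $K$-Lipschitz. Smoothness also gives
\[
 V(y)-V(T(y))\ge\Bigl(\frac1{2K}-\frac1{8K}\Bigr)\|\nabla V(y)\|^2\ge\frac{D\|\nabla V(y)\|^2}{\Lambda^2},
\]
which implies (c). The algorithm makes $2n=O(\beta(d+\ell)\ell^3/c)$ queries.
\end{proof}

\subsection{Stochastic Gradient}\label{sec:stoch}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Take
\[
 R^2=\frac{4D}{\beta m}+\frac{8b}m+\frac{G^2}{L^2},\qquad
 \Lambda=2KR,\qquad s(y)=\max\Bigl\{1,\frac{\|y\|}R\Bigr\},\qquad T(y)=\frac y2 .
\]
Then $\Lambda^2\ge Kd$ because $m\le L$. Condition (a) follows from $\|g(y)\|\le\beta G+K\|y\|\le K(R+\|y\|)$, and (b) is an equality. For (c), integrate Assumption~\ref{as:diss} along a ray, as in~\cite{RRT}. If $\|y\|>R$, then
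\[
 V(y)-V(y/2)=\beta\int_{1/2}^1\langle\nabla f(ty),ty\rangle\frac{\mathrm dt}t
 \ge\beta\Bigl(\frac38m\|y\|^2-b\Bigr)\ge\frac{\beta m}4\|y\|^2\ge D\,s(y)^2 .
\]
Line 6 needs no query. The algorithm therefore makes $n=O\bigl((\beta(d+\ell)+\beta^2)\ell^3/c\bigr)$ queries.
\end{proof}

\subsection{Quantum Query Bounds}\label{sec:quantum}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Run the algorithms above with queries on basis states. Since $\rho=O(1)$, Theorem~\ref{thm:full} implies the first two bounds. Lemma~\ref{lem:constants} gives $\rho^2\le4\beta L$, so
\[
 \beta d+\beta^2\le(4Ld+\rho^2)\,\beta^2\rho^{-2}=O(\beta^2d\rho^{-2}).
\]
Thus Theorem~\ref{thm:stoch} implies the third bound.
\end{proof}

\begin{remark}\label{rem:rho}
Some upper bound on $\rho$ is necessary. Take $d=1$ and $f_k(x)=\frac12(x-a_k)^2$, where $a\in\{0,1\}^N$ has at most one nonzero entry. The assumptions hold with $L=1$, $m=b=\frac12$, and $G\le1$. The target is Gaussian with mean $0$ or $1/N$ and variance $1/\beta$. Its best constants are $\cl=\beta$ and $\rho=\Theta(\sqrt\beta)$.

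For $\beta=100N^2$ and $\epsilon=1/10$, one $\epsilon$-sample decides whether $a=0$ with error probability below $1/3$. With the best constants, the first two bounds of Corollary~\ref{cor:main} would be $\tilde O(1/N)$, which is less than one query for large $N$. The third would be polylogarithmic in $N$, with each query simulated by $O(1)$ queries to the bits of $a$. But this decision requires $\Omega(\sqrt N)$ quantum queries to those bits~\cite{BBBV}.
\end{remark}

\appendix
\section{Proofs of technical lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
We follow~\cite{CCSW}; inequality~\eqref{eq:conv} below is the convolution bound of~\cite{Chafai}.

We may assume that $\KL(\mu\|\pi)<\infty$, and then that $\log(\mu/\pi)$ is bounded. Indeed, truncate $\mu/\pi$ to $[1/j,j]$, renormalize, and let $j\to\infty$. The right side of the claim converges, and the left side is lower semicontinuous.

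Put $\mu_t=\mu*\phi_t$, $\pi_t=\pi*\phi_t$, and $q_t=\mu_t/\pi_t$. Then $\log q_t$ is bounded uniformly in $t$. Define
\[
 H(t)=\int q_t\log q_t\dd\pi_t,\qquad J(t)=\int\frac{\|\nabla q_t\|^2}{q_t}\dd\pi_t .
\]
Both $\mu_t$ and $\pi_t$ solve the heat equation, so the chain rule gives
\[
 (\partial_t-\tfrac12\Delta)(\mu_t\log q_t)=-\tfrac12\,\pi_t\|\nabla q_t\|^2/q_t .
\]
Integrate in time and against smooth compactly supported cutoffs $\chi(x/r)$ that increase to $1$. The Laplacian term is $O(r^{-2})$ after integration by parts. Letting $r\to\infty$ gives $H(t)=H(0)-\frac12\int_0^tJ$.

Fix $t$ with $J(t)<\infty$ and put $u=q_t*\phi_t$, so that $\int u\dd\pi=1$. Then
\begin{equation}\label{eq:conv}
 H(t)=\int\bigl[(q_t\log q_t)*\phi_t-u\log u\bigr]\dd\pi+\int u\log u\dd\pi
 \le\frac t2J(t)+\frac1{2c}J(t).
\end{equation}
The first integral is bounded by the Gaussian log-Sobolev inequality. The second is bounded by~\eqref{eq:lsi} and the Cauchy--Schwarz inequality $\|\nabla u\|^2/u\le(\|\nabla q_t\|^2/q_t)*\phi_t$. By~\eqref{eq:conv}, the absolutely continuous function $(1+ct)H(t)$ has nonpositive derivative almost everywhere. Hence it is at most $H(0)$.
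\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:constants}]
By smoothness,
\[
 \int_\R\pi(x+te_1)\dd t\ge\pi(x)\int_\R e^{-t\,\partial_1V(x)-Kt^2/2}\dd t\ge\frac{2\,\pi(x)}{\sqrt K}.
\]
Integrating over $x_2,\dots,x_d$ shows that the marginal density of $x_1$ is at most $\sqrt K/2$. A density on $\R$ bounded by $p$ has variance at least $1/(12p^2)$, the value for a uniform law. The Poincar\'e inequality therefore gives $1/c\ge\operatorname{Var}_\pi x_1\ge1/(3K)$.

After conditioning on a set of mass at least $1/2$, the marginal density is at most $\sqrt K$. With or without conditioning, the Cheeger inequality for a half-space $\{x_1\le r\}$ of mass $1/2$ gives $\rho/2\le\sqrt K$.
\end{proof}

\end{document}
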